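# On weight-free reconstruction guarantees for VAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds on the reconstruction loss of a variational autoencoder (VAE) pay for the encoder weights and the decoder weights. They ignore the rate, which is the KL term used in training. We ask whether the rate can replace both weight terms. For Bernoulli decoders on $D$ pixels clamped at $p_{\min}$, and with exact inference, we show that it can. With $n$ images, the asymptotically optimal price per nat of rate is
$$\beta_{\rm all}=\frac{D}{2\log n}\log\frac{1-p_{\min}}{p_{\min}}.$$
Above this value of $\beta$, every $\beta$-VAE generalises, whatever its decoder and prior, and we determine the worst-case gap up to logarithmic factors. Below it, the two components of the rate have different prices, and both prices are optimal. Global minimisers of the objective have their own sharp threshold, $D\log(2-2p_{\min})/\log n$.

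## 1 INTRODUCTION

The $\beta$-VAE (Kingma and Welling, 2014; Higgins et al., 2017) minimises a reconstruction loss plus $\beta$ times a rate. This objective looks like a PAC-Bayes bound, and it is natural to hope that it controls the reconstruction of unseen images.

Chérief-Abdellatif et al. (2022) obtained reconstruction guarantees by another route. They clamp the decoder to make the loss bounded, and then pay for the distance travelled by the encoder weights and by the decoder weights. The rate is absent from their bounds. Their experiments, like those of Bozkurt et al. (2021), suggest that it says little about the generalisation gap.

We ask the reverse question. *If both weight terms are deleted, is there a multiple of the rate that can take their place, and what is the smallest one?* The answer is determined by the clamp.

**Related work.** The guarantees we know that involve the rate still restrict one of the two networks.

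- Mbacke et al. (2023) fix the decoder before seeing the data, and pay a Lipschitz term that does not vanish with $n$.
- Chen et al. (2025) allow a learnt decoder, but add an information term for it.
- Futami and Fujisawa (2025) remove the decoder from the bound for vector-quantised VAEs, but keep the complexity of the encoder.

Some condition on the encoder is necessary, since an arbitrary encoder can overfit with a one-bit code (Hafez-Kolahi et al., 2019). We use its distance to the exact posterior, known as the inference gap (Cremer et al., 2018; Zhang et al., 2022).

Unrestricted VAEs are nonparametric mixtures (Mattei and Frellsen, 2018) and can memorise their sample (Alemi et al., 2018; Rezende and Viola, 2018). Comparing an information quantity with $\log n$ is familiar from importance sampling (Chatterjee and Diaconis, 2018). Hunt et al. (2026) locate a memorisation transition of this kind for Bayesian denoisers built on the training set. Dimension-free estimates with constants exponential in the inverse temperature are known for entropic optimal transport (Rigollet and Stromme, 2022). We need uniformity over all decoders, together with the exact constant in that exponential.

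**Our approach.** We show that the posteriors of all images are dominated by a single distribution, with a factor that depends only on $D$, $\beta$ and the clamp. Sampling from this distribution replaces any decoder by a small random codebook. PAC-Bayes is then applied to the codebook, at every resolution.

**Summary of contributions.** We give what is, to our knowledge, the first vanishing bound on the reconstruction gap that holds for all sample-dependent decoders and priors and contains no network complexity term. We derive from it a certificate in terms of the rate, valid for every $\beta$, and a larger range of $\beta$ over which minimisers generalise. Four examples show that the thresholds and coefficients cannot be improved.

## 2 NOTATION AND BACKGROUND

Let $x_1,\dots,x_n$, with $n\ge2$, be independent draws from a distribution $\mathcal D$ on $\{0,1\}^D$. We write $Pf$ and $P_nf$ for the population and sample means of $f$, and $d(x,x')$ for the fraction of pixels on which two images differ. The letter $C$ denotes universal constants.

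### 2.1 Variational autoencoders

Fix $p_{\min}\in(0,1/2)$ and let $\Lambda=\log\frac{1-p_{\min}}{p_{\min}}$. A *model* consists of:

- a prior $p$ on a measurable latent space;
- a measurable decoder $\omega_\theta$ with values in $[p_{\min},1-p_{\min}]^D$, which defines a factorised Bernoulli likelihood $p_\theta(x|z)$;
- a weight $\beta>0$.

All three may depend on the sample. We rescale the loss to $[0,1]$, and $\beta$ accordingly:
$$c(x,z)=\frac1{D\Lambda}\log\frac{(1-p_{\min})^D}{p_\theta(x|z)},\qquad \lambda=\frac{D\Lambda}{\beta}.$$
We also write $c(x,y)$ for the loss of a decoder output $y$. The grey output $y=(\frac12,\dots,\frac12)$ has loss $c_{\rm g}=\log(2-2p_{\min})/\Lambda\in(0,\frac12)$ on every image.

Each pixel contributes a term in $[0,1/D]$ to $c$. Hence, with $\tilde x=(1,(2x-1)/\sqrt D)$, which satisfies $\|\tilde x\|^2=2$,
$$c(x,z)=\langle\gamma(z),\tilde x\rangle,\qquad |c(x,z)-c(x',z)|\le d(x,x').\tag{1}$$
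Here $\gamma=(c_0,w)$, with $c_0\in[0,1]$ and $\|w\|\le1/2$.

An encoder $q$ has reconstruction loss $\ell_q(x)=\mathbb E_{z\sim q(\cdot|x)}c(x,z)$ and rate $r_q(x)=\mathrm{KL}(q(\cdot|x)\|p)$. Its risks are $R(q)=P\ell_q$ and $\widehat R(q)=P_n\ell_q$. With $\bar q=\frac1n\sum_iq(\cdot|x_i)$, the training rate splits into a mutual information and a marginal KL (Hoffman and Johnson, 2016):
$$P_nr_q=\widehat I+\widehat M,\qquad \widehat I=\frac1n\sum_i\mathrm{KL}(q(\cdot|x_i)\|\bar q),\qquad \widehat M=\mathrm{KL}(\bar q\|p).$$

Define
$$Z(x)=\int e^{-\lambda c(x,z)}p(dz),\qquad F(x)=-\frac{\log Z(x)}{\lambda},\qquad q^*(dz|x)=\frac{e^{-\lambda c(x,z)}}{Z(x)}\,p(dz).$$
The rescaled $\beta$-VAE objective satisfies
$$\ell_q(x)+\frac{r_q(x)}\lambda=F(x)+\frac1\lambda\mathrm{KL}\big(q(\cdot|x)\|q^*(\cdot|x)\big).\tag{2}$$
We call $q^*$ the *exact encoder*. For $\beta=1$ it is the Bayesian posterior. The test inference gap of $q$ is $\Delta(q)=\mathbb E_{x\sim\mathcal D}\mathrm{KL}(q(\cdot|x)\|q^*(\cdot|x))$. A *minimiser* is a model that minimises $P_nF$ over all priors and decoders, for the given $\beta$.

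### 2.2 A PAC-Bayes inequality

We use the following standard second-moment bound.

**Theorem 2.1.** *Let $\Pi$ be a data-independent distribution on functions $g:\{0,1\}^D\to[-1,1]$, let $t\in\mathbb R$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $Q$,*
$$t\,\mathbb E_Q(P_n-P)g\le\frac{t^2}2\mathbb E_Q(P_n+P)g^2+\frac{\mathrm{KL}(Q\|\Pi)+\log(1/\delta)}n.$$

Indeed, $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. So $\exp\{nt(P_n-P)g-nt^2(P_n+P)g^2/2\}$ has mean at most one for each $g$. Markov's inequality and the Donsker–Varadhan formula give the result.

## 3 WEIGHT-FREE RECONSTRUCTION GUARANTEES

Fix $\lambda_*\ge1$ and $\delta\in(0,1)$, and put
$$\varepsilon(\lambda_*)=C\lambda_*\log(n/\delta)\sqrt{\frac{e^{\lambda_*/2}}n}.$$
The first result needs no information about the model beyond $\beta$. All proofs are in the supplementary material.

**Theorem 3.1.** *With probability at least $1-\delta$, every model with $\lambda\le\lambda_*$ satisfies*
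$$|R(q^*)-\widehat R(q^*)|\le\varepsilon(\lambda_*),$$
*and every model with $\lambda=\lambda_*$ satisfies $|PF-P_nF|\le\varepsilon(\lambda_*)$.*

Up to logarithmic factors, it is therefore enough to have
$$e^{\lambda/2}=\Big(\frac{1-p_{\min}}{p_{\min}}\Big)^{D/(2\beta)}$$
images. The usual argument, which combines $Z\ge e^{-\lambda}$ with Rademacher contraction, requires $e^{2\lambda}$ images, the fourth power of this number. The critical value $\lambda=2\log n$ corresponds to $\beta=\beta_{\rm all}$.

For smaller $\beta$, overfitting is possible, and the next result bounds it. It applies to any encoder, including an amortised Gaussian one.

**Theorem 3.2.** *On the event of Theorem 3.1, every model with $\lambda\ge\lambda_*$ and every encoder $q$ satisfy*
$$R(q^*)\le PF\le\widehat R(q)+\frac{\widehat I}{\lambda_*}+\frac{\widehat M}\lambda+\varepsilon(\lambda_*),$$
*where $\widehat I$ and $\widehat M$ are those of $q$. The same upper bound holds for $R(q)$ after adding $\Delta(q)/\lambda$.*

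Take $\lambda_*$ just below $2\log n$ and multiply by $D\Lambda$ to return to nats. The gap is then at most about
$$\beta_{\rm all}\,\widehat I+\beta\,\widehat M+\beta\,\Delta(q).$$
The training objective thus charges the marginal KL at the right price, but undercharges the mutual information.

The prior may be chosen after training. Taking $p=\bar q$ removes $\widehat M$ at no statistical cost, provided test images are encoded under this new prior. This gives a reconstruction counterpart to the post-training fit of the prior that Chérief-Abdellatif et al. (2022) propose for sampling.

Together, the two theorems give one bound for all $\beta$.

**Corollary 3.3.** *Let $\eta\in(0,1)$ satisfy $2(1-\eta)\log n\ge1$. With probability at least $1-\delta$, every model satisfies*
$$R(q^*)\le\widehat R(q^*)+\frac{P_nr_{q^*}}{2(1-\eta)\log n}+\frac{C\log n\,\log(n/\delta)}{n^{\eta/2}}.$$

Minimisers keep generalising for somewhat smaller $\beta$.

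**Theorem 3.4.** *Fix $\lambda\ge1$. With probability at least $1-\delta$, every minimiser satisfies*
$$|R(q^*)-\widehat R(q^*)|\le C\lambda\log(n/\delta)\Big(\frac{e^{\lambda c_{\rm g}}}n\Big)^{1/3}.$$

The critical value is now $\lambda c_{\rm g}=\log n$, that is,
$$\beta_{\rm opt}=\frac{D\log(2-2p_{\min})}{\log n}<\beta_{\rm all}.$$

## 4 MATCHING EXAMPLES

### 4.1 Setup

Let $D>2n^3$ be a power of two. A *Hadamard image* is a non-constant row of the Sylvester–Hadamard matrix, written in $\{0,1\}$. Half of its pixels equal one. Distinct Hadamard images are at distance $1/2$, and their vectors $(2x-1)/\sqrt D$ are orthonormal.

A binary output $y$, once clamped, has loss $c(x,y)=d(x,y)$. We specify a model by a distribution on finitely many such outputs. Any such model is realised by a standard Gaussian prior and a piecewise constant decoder.

### 4.2 Results

Write $\mathrm{gap}=R(q^*)-\widehat R(q^*)$. Limits are taken as $n\to\infty$, with $p_{\min}$, $\eta>0$ and $\varrho\in(0,1]$ fixed.

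**Theorem 4.1.** *In each case below there is a distribution $\mathcal D$, and in (a)–(c) a sample-dependent prior and decoder, for which the exact encoder has the stated property.*

*(a) For every $\lambda>0$, $\ \mathbb E[\mathrm{gap}]\ge\frac1{16}\min\{1,\sqrt{e^{\lambda/2}/n}\}$.*

*(b) If $\lambda\ge(2+\eta)\log n$, then with probability tending to one,*
$$\widehat M=o(1),\qquad\widehat I\le(\varrho+o(1))\log n,\qquad\mathrm{gap}\ge\varrho/2-o(1).$$

*(c) If $\lambda\ge16\log n$, then for every sample,*
$$\widehat I=0,\qquad\widehat M\le\lambda/4+3\log n,\qquad\mathrm{gap}\ge1/4-2/n.$$

*(d) If $\lambda c_{\rm g}\ge(1+\eta)\log n$, then with probability at least $1-1/n$, every minimiser has training rate at most $\log n$ and $\mathrm{gap}\ge1/2-o(1)$.*

By (a), Theorem 3.1 is tight up to logarithmic factors.

By (b) and Corollary 3.3, the worst gap among models of rate at most $\varrho\log n$ converges to exactly $\varrho/2$. In particular, the training objective certifies the test reconstruction loss of all models when $\beta\ge(1+\eta)\beta_{\rm all}$, and fails to do so when $\beta\le(1-\eta)\beta_{\rm all}$.

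By (c), the coefficient of $\widehat M$ is optimal when $\lambda/\log n\to\infty$. The model in (c) encodes all training images identically and still overfits, so mutual information alone cannot give a certificate. Bozkurt et al. (2021) observed empirically that the marginal KL affects generalisation.

By (d) and Theorem 3.4, the worst-case gap of minimisers jumps from $0$ to $1/2$ at $\beta_{\rm opt}$. Part (d) also shows that the coefficient in Corollary 3.3 is attained by exact optimisation of the objective.

## 5 CONCLUSION

Under exact inference, the rate can replace both weight terms, at the price $\beta_{\rm all}$ and no less. For MNIST with $n=60{,}000$ and $p_{\min}=0.005$, the setting of Chérief-Abdellatif et al. (2022), the formulas give $\beta_{\rm all}\approx189$ and $\beta_{\rm opt}\approx49$. Values of $\beta$ near one are far below both thresholds. A useful guarantee in that range must use more than the rate, such as the weights or the structure of the data.

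Our results are worst-case statements, and we do not claim useful numerical certificates on benchmarks. For an amortised encoder, the term $\Delta(q)$ cannot be computed from the training sample. We also do not know the optimal exponent in Theorem 3.4.

# Supplementary material

## A PROOF OF THEOREM 3.1

The first lemma bounds the Shtarkov (1987) sum of the exact encoder. Related bounds for differentially private channels appear in Barthe and Köpf (2011).

**Lemma A.1.** *For every model there is a probability $m$, equivalent to $p$, such that $dq^*(\cdot|x)/dm\le e^{\lambda/2}$ for all $x$, and $|\log(dp/dm)|\le3\lambda/2$.*

*Proof.* Let $h_x(z)=e^{-\lambda c(x,z)}/Z(x)$, which lies in $[e^{-\lambda},e^\lambda]$. Let $x(z)$ be the first image that maximises $h_x(z)$. Put
$$\kappa=\int h_{x(z)}(z)\,p(dz)\ge1,\qquad m(dz)=\frac{h_{x(z)}(z)}{\kappa}\,p(dz).$$
Then $dq^*(\cdot|x)/dm\le\kappa$, and both claims follow once we show $\kappa\le e^{\lambda/2}$.

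For every $x$,
$$1=\int h_x\,dp=\kappa\,\mathbb E_{z\sim m}\frac{h_x(z)}{h_{x(z)}(z)}.$$
Jensen's inequality and (1) give
$$\log\kappa\le\mathbb E_{z\sim m}\big[\lambda\,d(x,x(z))+\log Z(x)-\log Z(x(z))\big].$$
Substitute $x=x(z')$, where $z'\sim m$ is independent of $z$, and average over $z'$. The two $\log Z$ terms cancel. Two independent bits with the same law differ with probability at most $1/2$, so $\log\kappa\le\lambda/2$. ∎

The second lemma chains Theorem 2.1, in the manner of Audibert and Bousquet (2007). It is a KL version of the description-length bound of Daniely and Granot (2019).

**Lemma A.2.** *Let $A,B\ge1$, and let $\Pi_1,\Pi_2,\dots$ be data-independent distributions on functions $\{0,1\}^D\to[0,1]$. Call $f$ admissible if, for every $k$, some $Q_k$ satisfies*
$$\mathrm{KL}(Q_k\|\Pi_k)\le Ak,\qquad\max_x\,\mathbb E_{h\sim Q_k}(h(x)-f(x))^2\le B/k.$$
*With probability at least $1-\delta$, every admissible $f$ satisfies*
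$$|Pf-P_nf|\le C\sqrt{AB/n}\,\log(n/\delta).$$

*Proof.* Let $J=\lceil\log_2n\rceil$. Draw independent $h_j\sim Q_{2^j}$ for $0\le j\le J$, and put $h_{-1}=0$ and $g_j=h_j-h_{j-1}$. Then $\mathbb Eg_j(x)^2\le6B2^{-j}$ for every $x$.

As a prior for $g_j$, take the law of the same difference built from the $\Pi_{2^j}$. By data processing, the KL divergence is at most $2A2^j$.

Apply Theorem 2.1 at each level, with $t=\pm2^j\sqrt{A/(Bn)}$ and confidence parameter $\delta'=\delta/(2J+2)$. With probability at least $1-\delta$, for all $j$ and all admissible $f$,
$$|\mathbb E(P_n-P)g_j|\le8\sqrt{AB/n}+2^{-j}\sqrt{B/n}\,\log(1/\delta').$$
Sum over $j$, and use $|\mathbb Eh_J(x)-f(x)|\le\sqrt{B/n}$ for every $x$. ∎

Write $[\cdot]$ for clipping to $[0,1]$. If $0\le a\le b$ and $b,\hat b>0$, then
$$\big|[\hat a/\hat b]-a/b\big|\le\frac{2\big(|\hat a-a|+|\hat b-b|\big)}{b}.\tag{3}$$
When $\hat b\ge b/2$, this follows from $\hat a/\hat b-a/b=(\hat a-a-(a/b)(\hat b-b))/\hat b$. Otherwise the right-hand side is at least one.

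*Proof of Theorem 3.1.* Fix a model with $\lambda\le\lambda_*$, and take $m$ from Lemma A.1. Define
$$u(z)=-\lambda\gamma(z)+\Big(\log\frac{dp}{dm}(z),0,\dots,0\Big).$$
Then $\|u(z)\|\le3\lambda$. Moreover $e^{\langle u(z),\tilde x\rangle}=Z(x)W_x(z)$, where $W_x=dq^*(\cdot|x)/dm$.

*Random codebook.* A particle is a pair
$$(U,V)=(u(z)+\xi,\ \gamma(z)+\xi'),$$
where $z\sim m$ and the standard Gaussian vectors $\xi,\xi'$ are independent. By convexity, its law has KL divergence at most $(9\lambda^2+5/4)/2\le6\lambda_*^2$ from $\mathcal N(0,I_{2D+2})$. Given $k$ independent particles, set
$$\hat Z(x)=\frac1k\sum_{s=1}^ke^{\langle U_s,\tilde x\rangle-1},\qquad\hat N(x)=\frac1k\sum_{s=1}^ke^{\langle U_s,\tilde x\rangle-1}\langle V_s,\tilde x\rangle.\tag{4}$$

*Moments.* We use the Gaussian identity behind positive random features (Choromanski et al., 2021). Since $\|\tilde x\|^2=2$, the variable $e^{\langle\xi,\tilde x\rangle-1}$ has mean $1$ and second moment $e^2$. Given $z$, the variable $\langle V,\tilde x\rangle$ is independent of $U$, has mean $c(x,z)$, and has second moment at most $3$.

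Hence $\hat Z$ and $\hat N$ are unbiased for $Z$ and $N=Z\ell_{q^*}$. Lemma A.1 gives $\mathbb E_mW_x^2\le e^{\lambda/2}$, so
$$\operatorname{Var}\hat Z\le\frac{e^2e^{\lambda/2}Z^2}k,\qquad\operatorname{Var}\hat N\le\frac{3e^2e^{\lambda/2}Z^2}k.$$

*Reconstruction loss.* By (3), $[\hat N/\hat Z]$ estimates $\ell_{q^*}$ with mean squared error at most $240e^{\lambda_*/2}/k$ at every $x$. The map from particles to this function does not depend on the model. Let $\Pi_k$ be the image of $\mathcal N(0,I_{2D+2})^{\otimes k}$ under that map. Then $\ell_{q^*}$ is admissible, with $A=6\lambda_*^2$ and $B=240e^{\lambda_*/2}$.

*Objective.* For $\lambda=\lambda_*$, estimate $F$ by $[-\lambda_*^{-1}\log\hat Z]$. The error is at most $2|\hat Z/Z-1|$. When $\hat Z\ge Z/2$, this follows from the Lipschitz constant of the logarithm and $\lambda_*\ge1$. Otherwise it follows from clipping. So $F$ is admissible with the same $A$ and $B$, for the corresponding priors.

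Two applications of Lemma A.2, each with $\delta/2$, conclude the proof. ∎

## B PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

The idea is to move to the temperature $\lambda_*$ while changing the prior. We may assume $\widehat M<\infty$. Put $\rho=d\bar q/dp$ and $t=\lambda_*/\lambda\in(0,1]$, and define the probability
$$p'=\nu^{-1}\rho^{1-t}\mathbf 1_{\{\rho>0\}}\,p,$$
where $\nu\in(0,1]$ is the normalising constant. Let $Z'$ and $F'$ belong to the model with prior $p'$, the same decoder, and parameter $\lambda_*$.

Hölder's inequality gives
$$\nu Z'(x)\le\Big(\int e^{-\lambda c(x,z)}p(dz)\Big)^t\Big(\int\rho\,dp\Big)^{1-t}=Z(x)^t.$$
Therefore $F\le F'-\lambda_*^{-1}\log\nu$ at every image.

On the training sample,
$$\frac1n\sum_i\mathrm{KL}(q(\cdot|x_i)\|p')=\widehat I+\mathrm{KL}(\bar q\|p')=\widehat I+t\widehat M+\log\nu.$$
So (2), applied to the new model, yields
$$P_nF'\le\widehat R(q)+\frac{\widehat I+t\widehat M+\log\nu}{\lambda_*}.$$
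Theorem 3.1 holds uniformly over priors, so $PF'\le P_nF'+\varepsilon(\lambda_*)$. Combining the three inequalities cancels $\log\nu$ and gives the bound on $PF$. Finally, (2) gives $R(q^*)\le PF$ and $R(q)\le PF+\Delta(q)/\lambda$. ∎

For the corollary, take $\lambda_*=2(1-\eta)\log n$. Use Theorem 3.1 if $\lambda\le\lambda_*$, and Theorem 3.2 with $q=q^*$ otherwise. ∎

## C PROOF OF THEOREM 3.4

Let $G$ be the law of the decoder output under the prior of a minimiser. It maximises $\sum_i\log Z(x_i)$ over all distributions on outputs. Differentiating along $(1-s)G+s\delta_y$ at $s=0$ gives the classical condition (Lindsay, 1983)
$$\frac1n\sum_i\frac{e^{-\lambda c(x_i,y)}}{Z(x_i)}\le1\quad\text{for every output }y.\tag{5}$$
The left-hand side integrates to one under $G$, so equality holds $G$-almost surely. Taking $y$ grey gives $P_n(1/Z)\le e^{\lambda c_{\rm g}}$.

Fix $K\ge1$. For an arbitrary model, put
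$$Z_K=\max(Z,1/K),\qquad\chi=Z/Z_K,\qquad f=N/Z_K=\chi\,\ell_{q^*}.$$
Use the estimators (4), now with $m=p$ and $u=-\lambda\gamma$. They remain unbiased. Since $e^{-2\lambda c}\le e^{-\lambda c}$, their variances are at most $e^2Z/k$ and $3e^2Z/k$.

Put $\hat Z_K=\max(\hat Z,1/K)$, so that $|\hat Z_K-Z_K|\le|\hat Z-Z|$. By (3) and $Z/Z_K^2\le K$, the functions $[\hat N/\hat Z_K]$ and $[\hat Z/\hat Z_K]$ estimate $f$ and $\chi$ with mean squared error at most $240K/k$. Lemma A.2, with $A=6\lambda^2$, bounds both $|Pf-P_nf|$ and $|P\chi-P_n\chi|$ by
$$\varepsilon_K=C\lambda\log(n/\delta)\sqrt{K/n},$$
uniformly over priors and decoders.

We have $0\le\ell_{q^*}-f\le1-\chi\le1/(KZ)$. For a minimiser, this gives
$$|R(q^*)-\widehat R(q^*)|\le2\varepsilon_K+P_n(1-\chi)\le2\varepsilon_K+e^{\lambda c_{\rm g}}/K.$$
Take $K=(ne^{2\lambda c_{\rm g}})^{1/3}$. ∎

## D PROOF OF THEOREM 4.1

**(a)** We pair the support points, as in the quantisation lower bound of Bartlett et al. (1998). Let $K=\min\{n,\lceil e^{\lambda/2}\rceil\}$. Let $\mathcal D$ be uniform on $K$ Hadamard images and their complements. From each complementary pair, select the member that is more frequent in the sample, breaking ties arbitrarily. Let the prior be uniform on the selected images.

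Put $b=(K-1)e^{-\lambda/2}\le1$. Every selected image has loss $b/(2+2b)\le1/4$. All unselected images have one common loss, which is at least $1/2$.

Let $T_a$ be the difference between the two sample counts in pair $a$. The selected images have population mass $1/2$ and sample mass $1/2+\sum_a|T_a|/(2n)$. Hence
$$\mathrm{gap}\ge\frac1{8n}\sum_a|T_a|.$$
With $\mu=n/K\ge1$, we have $\mathbb ET_a^2=\mu$ and $\mathbb ET_a^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|T_a|\ge\sqrt\mu/2$, and so $\mathbb E[\mathrm{gap}]\ge\sqrt{K/n}/16$.

**(b)** Let $\mathcal D$ put mass $1-\varrho$ on one Hadamard image $x_0$, and spread mass $\varrho$ uniformly over $n^2$ others. Let the prior $p$ be the empirical distribution of the sample.

For a training image, $Z(x_i)\ge p(x_i)\ge1/n$. Its loss is therefore at most $ne^{-\lambda/2}=o(1)$, and its rate is at most $-\log p(x_i)$. The training rate is thus at most the entropy of $p$. This entropy is at most $\log2+\hat\varrho\log n$, where $\hat\varrho$ is the fraction of the sample that differs from $x_0$, and $\hat\varrho\to\varrho$ in probability.

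Summing over the distinct training images $x$,
$$\frac{\bar q(y)}{p(y)}=\sum_x\frac{p(x)e^{-\lambda d(x,y)}}{Z(x)}\le1+ne^{-\lambda/2},$$
so $\widehat M=o(1)$. Unseen images have loss exactly $1/2$ and total mass at least $\varrho(1-1/n)$. The claim follows.

**(c)** Let $\mathcal D$ be uniform on $n^2$ images $(H_a,\mathbf 0)$, where the $H_a$ are Hadamard images on half of the pixels. Put $\mu=\lambda/4+3\log n$. The prior gives mass $e^{-\mu}$ to the blank output. It spreads the remaining mass uniformly over the outputs $(H_a,\mathbf 1)$ whose index $a$ is *absent* from the sample.

The image $(H_a,\mathbf 0)$ has loss $1/4$ at the blank output, $1/2$ at $(H_a,\mathbf 1)$, and $3/4$ at every other output.

All training images therefore have the same posterior, so $\widehat I=0$. Its density with respect to the prior is at most $e^\mu$, so $\widehat M\le\mu$. Its odds against the blank output are at most $e^{\mu-\lambda/2}=n^3e^{-\lambda/4}\le1/n$. Hence $\widehat R(q^*)\le1/4+1/(2n)$.

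For an unseen image $(H_a,\mathbf 0)$, the blank output has unnormalised weight $n^{-3}e^{-\lambda/2}$, while $(H_a,\mathbf 1)$ has weight at least $\frac12n^{-2}e^{-\lambda/2}$. The blank output thus has posterior probability at most $2/n$, and the loss is at least $1/2-1/(2n)$. Unseen images have mass at least $1-1/n$, so $R(q^*)\ge1/2-1/n$.

**(d)** Let $\mathcal D$ be uniform on $n^3$ Hadamard images. With probability at least $1-1/n$, the training images are distinct, and we work on this event.

Taking $y=x_i$ in (5) gives $Z(x_i)\ge1/n$, so the rate of $x_i$ is at most $\log n$. The equality case of (5) then shows that, for $G$-almost every $y$,
$$\sum_ie^{-\lambda c(x_i,y)}\ge1.\tag{6}$$

*Such an output is close to a training image.* In (1), the intercept is
$$c_0=\frac1{D\Lambda}\sum_j\log\frac{1-p_{\min}}{\sqrt{y_j(1-y_j)}}\ge c_{\rm g}.$$
Put $\tau=\eta c_{\rm g}/(2+2\eta)$. By Bessel's inequality and $\|w\|\le1/2$, at most $1/(4\tau^2)$ training images have $c(x_i,y)<c_{\rm g}-\tau$. The others contribute at most $ne^{-\lambda(c_{\rm g}-\tau)}\le n^{-\eta/2}$ to (6). For large $n$, some $i$ therefore satisfies
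$$c(x_i,y)\le C_0/\lambda,\qquad C_0=\log\frac1{2\tau^2}.$$

*It is far from every other Hadamard image.* At one pixel, let $\pi$ be the probability that $y$ gives to the value taken by $x_i$. The rescaled losses of that value and of the opposite value are
$$u=\frac1\Lambda\log\frac{1-p_{\min}}\pi,\qquad v=\frac1\Lambda\log\frac{1-p_{\min}}{1-\pi}.$$
Using $\log s\le s-1$ twice,
$$1-v\le\frac{1-p_{\min}-\pi}{\Lambda p_{\min}}\le\frac u{p_{\min}}.$$
Summing over the pixels where the images differ, every Hadamard image $x\ne x_i$ satisfies
$$c(x,y)\ge\frac12-\frac{C_0}{\lambda p_{\min}}.$$

*The gap.* Every unseen image thus has loss at least $1/2-o(1)$, and these images have mass $1-o(1)$. For a training image $x_j$, the outputs close to another training image have posterior mass at most
$$\frac{e^{-\lambda/2+C_0/p_{\min}}}{Z(x_j)}\le e^{C_0/p_{\min}}\,n^{-\eta},$$
because $\lambda/2\ge\lambda c_{\rm g}\ge(1+\eta)\log n$. The remaining outputs have loss at most $C_0/\lambda$ on $x_j$. Hence $\widehat R(q^*)=o(1)$, and the gap is at least $1/2-o(1)$. ∎
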